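\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sam}{\hat S}
\newcommand{\bA}{\mathbf A}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bX}{\mathbf X}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{SDNA Revisited: A Short Proof of the Duality Gap Bound\\
for Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the complexity theorem of Qu, Richt\'arik, Tak\'a\v{c} and
Fercoq for {\em Stochastic Dual Newton Ascent (SDNA)}. The original proof consists of two
independent arguments, one for the dual error and one for the duality gap. We replace both
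by a single use of the inequality $C(sh)\ge sC(h)$, valid for $0<s\le1$ and any concave $C$
with $C(0)=0$. The assumptions and the rate are unchanged, and the leading constant is the
best one the original statement allows. The argument also covers nonuniform samplings and
gives the sharper rate known for quadratic problems.
\end{abstract}

\section{Introduction}

Training a linear predictor usually means solving a regularized empirical risk minimization
(ERM) problem, and on large datasets one wants each iteration to touch only a few examples.
Dual methods with this property include i) stochastic dual coordinate ascent (SDCA)
\cite{SDCA}, ii) its minibatch relatives \cite{Quartz,mSDCA}, and iii) SDNA \cite{SDNA},
which updates the sampled dual variables jointly, using their whole Gram matrix.

The main theorem of Qu, Richt\'arik, Tak\'a\v{c} and Fercoq \cite[Theorem 4]{SDNA} gives a
geometric bound on the expected duality gap of SDNA. Its proof has two parts, each with its
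own appendix. The first is a convergence theorem for general composite problems, proved by
stepping toward the optimum and then specialized to the dual (their Theorem 3 and Lemma 3).
It supplies the rate. The second bounds the gap by the expected dual increase, using a
different trial step and a separable overapproximation of the Gram matrix (their Lemma 5).
It supplies the leading constant.

The second part follows a pattern due to Shalev-Shwartz and Zhang \cite{SDCA}. One builds a
target point from the derivatives of the losses, moves part of the way to it, applies
Fenchel's equality at the target, reassembles the gap from the resulting terms, and tunes
the step so that a quadratic remainder has the right sign. This approach was also taken for
minibatch SDCA by Tak\'a\v{c}, Richt\'arik and Srebro \cite{mSDCA}, and for general
primal-dual certificates by D\"unner et al.\ \cite{Cert}. A recent compact account, for one
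coordinate per iteration and the L2 regularizer, is given by Fareed and Lodhi \cite{Note}.

\subsection{Contributions}

We prove the SDNA theorem, in full, from {\bf one two-line estimate}, namely
\eqref{eq:key} below. The point is that the duality gap and the gain guaranteed by an SDNA
step are both maxima of {\bf the same concave function minus a quadratic form}. The rate is
by definition the constant comparing the two forms in expectation, so rescaling the argument
compares the two maxima.

As a result, {\bf the first part of the original proof is not needed at all}. From the
second part we remove the target point, the derivatives of the losses, the reassembly of the
gap, the remainder term and the separable overapproximation. The complete proof is
Section~\ref{sec:proof}. It cites only textbook properties of conjugate functions, on which
the original proof also relies. Sections~\ref{sec:more} and~\ref{sec:composite} are not
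needed for the theorem. They show that the same idea yields the neighbouring results of
\cite{SDNA}.

The individual devices are known; our contribution is to combine them so that the steps
above drop out. The damped trial step and the final recursion are as in \cite{SDCA}. Reading
the gap off a linearized dual is familiar from Frank--Wolfe methods \cite{BCFW,Bach}. Moving
strong convexity from the separable term to the smooth one is done in \cite{APCG,RBCN}.
Comparing proximal models with different quadratic terms is central to the proximal
Polyak--{\L}ojasiewicz analysis \cite{PL}; see also \cite{LW}. The formula for the
expectation of a separable function appears in \cite{PCDM}.

\subsection{Notation}

\textbf{Vectors and matrices.} Norms are Euclidean, $e_i$ is the $i$th coordinate vector,
$\bI$ is the identity, and $\Diag(v)$ is the diagonal matrix with diagonal $v$. The symbol
$\preceq$ is the semidefinite order.

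\textbf{Subsets of coordinates.} For $S\subseteq[n]:=\{1,\dots,n\}$, the vector $h_S$ agrees
with $h$ on $S$ and is zero elsewhere. The matrix $\bM_S$ agrees with $\bM$ on $S\times S$
and is zero elsewhere. Thus $h_S^\top\bM h_S=h^\top\bM_Sh$. To form $(\bM_S)^{-1}$ we invert
the $S\times S$ block and keep the zeros.

\textbf{Samplings.} A sampling $\Sam$ is a random subset of $[n]$. We put
$p_i:=\mathbf{Prob}(i\in\Sam)$ and $\tau:=\E|\Sam|$. All samplings are assumed
{\em proper}, meaning that every $p_i$ is positive. A sampling is {\em uniform} if
$p_i=\tau/n$ for all $i$.

\section{Empirical Risk Minimization}\label{sec:ERM}

Let $\bA=(a_1,\dots,a_n)\in\R^{d\times n}$ and $\lambda,\gamma>0$. Let $g:\R^d\to\R$ be
$1$-strongly convex, and let each $\phi_i:\R\to\R$ be convex with a $1/\gamma$-Lipschitz
derivative. The primal and dual objectives are
\[
P(w):=\frac1n\sum_{i=1}^n\phi_i(a_i^\top w)+\lambda g(w),\qquad
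D(\alpha):=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)
-\lambda g^*\Big(\frac{\bA\alpha}{\lambda n}\Big),
\]
where $g^*$ and $\phi_i^*$ are Fenchel conjugates. We write $\alpha^*$ for the maximizer
of $D$.

We use two standard facts \cite[Chapters 4 and 5]{Beck}.
\begin{itemize}
\item[(F1)] The function $g^*$ is convex and has a $1$-Lipschitz gradient. If
$w=\nabla g^*(x)$, its tangent at $x$ is $y\mapsto\ve wy-g(w)$. Hence, for all $y$,
\[0\le g^*(y)-\big(\ve wy-g(w)\big)\le\tfrac12\|y-x\|^2.\]
\item[(F2)] The function $u\mapsto\phi_i^*(u)-\frac\gamma2u^2$ is convex, and
$\sup_u\{ut-\phi_i^*(u)\}=\phi_i(t)$ for all $t$.
\end{itemize}

\subsection{SDNA and its complexity}

Put $\bX:=\frac1{\lambda n}\bA^\top\bA$. Given $\alpha^k$, SDNA \cite[Algorithm 3]{SDNA}
does the following.
\begin{enumerate}
\item Set $w^k:=\nabla g^*\big(\frac1{\lambda n}\bA\alpha^k\big)$.
\item Draw $S_k\sim\Sam$, independently of the past.
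\item Set $\alpha^{k+1}:=\alpha^k+h^k$, where $h^k$ minimizes, over $h$ supported on $S_k$,
\begin{equation}\label{eq:step}
\ve{\bA^\top w^k}{h}+\tfrac12h^\top\bX h+\sum_{i\in S_k}\phi_i^*(-\alpha_i^k-h_i).
\end{equation}
\end{enumerate}
We write $\E_k$ for expectation over $S_k$. We assume $D(\alpha^0)>-\infty$, since the
bounds below are vacuous otherwise.

The leading constant in \cite{SDNA} is $1/\theta$, where
\begin{equation}\label{eq:theta}
\theta:=\min_i\frac{p_i\lambda\gamma n}{v_i+\lambda\gamma n}
\end{equation}
and $v$ is any vector with positive entries (we also allow zeros) such that
\begin{equation}\label{eq:ESO}
\E[(\bA^\top\bA)_{\Sam}]\preceq\Diag(p)\Diag(v).
\end{equation}

\begin{theorem}[Complexity of SDNA]\label{thm:main}
For a uniform sampling $\Sam$, define
\begin{equation}\label{eq:s}
s:=\lambda_{\min}\Big[\Big(\frac1{\tau\gamma\lambda}\E[(\bA^\top\bA)_{\Sam}]
+\bI\Big)^{-1}\Big],\qquad \sigma:=\frac{\tau s}n.
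\end{equation}
Then, for all $k\ge0$,
\begin{equation}\label{eq:main}
\E[P(w^k)-D(\alpha^k)]\le\frac{(1-\sigma)^k}{\sigma}\big(D(\alpha^*)-D(\alpha^0)\big).
\end{equation}
Moreover, $\sigma\ge\theta$ for every $v$ satisfying \eqref{eq:ESO}.
\end{theorem}

Clearly $0<s\le1$, so $\sigma$ equals the rate $\sigma_1^{prox}=\tau\min(1,s)/n$ of
\cite{SDNA}. Replacing the denominator in \eqref{eq:main} by $\theta$ gives exactly their
Theorem 4.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Let $\mu:=\gamma/n$ and $\bH:=\mu\bI+\frac1n\bX$. The matrix inverted in \eqref{eq:s} is
$\frac{n}{\tau\mu}\E[\bH_{\Sam}]$, so
\begin{equation}\label{eq:H}
s\,\E[\bH_{\Sam}]\preceq\tfrac\tau n\mu\bI.
\end{equation}

{\em Linearization.} Write $\alpha=\alpha^k$ and $w=w^k$. Replacing $g^*$ in $D(\alpha+h)$
by its tangent at $\frac1{\lambda n}\bA\alpha$ gives
\[
L(h):=\lambda g(w)-\frac1n\sum_{i=1}^n
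\big[\phi_i^*(-\alpha_i-h_i)+(\alpha_i+h_i)\,a_i^\top w\big].
\]
By (F1) and (F2), respectively,
\begin{equation}\label{eq:L}
L(h)-\tfrac1{2n}h^\top\bX h\le D(\alpha+h)\le L(h),\qquad \sup_hL(h)=P(w).
\end{equation}
In particular $L(0)=D(\alpha)$ and $D(\alpha^*)\le P(w)$. On vectors supported on $S_k$, the
function \eqref{eq:step} is a constant minus $n$ times the lower bound in \eqref{eq:L}. So
SDNA maximizes this lower bound over such vectors. As $h=0$ is allowed, $D(\alpha^k)$ never
decreases and stays finite.

{\em Rescaling.} Put
\[C(h):=L(h)-D(\alpha)+\tfrac\mu2\|h\|^2,\]
so that the lower bound reads $D(\alpha)+C(h)-\frac12h^\top\bH h$. The function $C$ is
separable, concave by (F2), and zero at the origin. Hence
$\E[C(sh_{\Sam})]=\frac\tau nC(sh)\ge\frac{\tau s}nC(h)$. Fix any $h$ with $L(h)>-\infty$.
Comparing $h^k$ with $sh_{S_k}$ and using \eqref{eq:H}, we get
\begin{equation}\label{eq:key}
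\begin{aligned}
\E_k[D(\alpha^{k+1})]-D(\alpha)
&\ge\E\big[C(sh_{\Sam})-\tfrac{s^2}2h^\top\bH_{\Sam}h\big]\\
&\ge\tfrac{\tau s}n\big(C(h)-\tfrac\mu2\|h\|^2\big)
=\sigma\big(L(h)-D(\alpha)\big).
\end{aligned}
\end{equation}
Taking the supremum over $h$ yields
\begin{equation}\label{eq:gain}
\E_k[D(\alpha^{k+1})]-D(\alpha^k)\ge\sigma\big(P(w^k)-D(\alpha^k)\big).
\end{equation}

{\em Recursion.} Let $\epsilon_k:=\E[D(\alpha^*)-D(\alpha^k)]\ge0$. By
$D(\alpha^*)\le P(w^k)$ and \eqref{eq:gain},
\begin{equation}\label{eq:rec}
\sigma\epsilon_k\le\sigma\,\E[P(w^k)-D(\alpha^k)]
\le\epsilon_k-\epsilon_{k+1}\le\epsilon_k.
\end{equation}
The first and third terms give $\epsilon_k\le(1-\sigma)^k\epsilon_0$. The second and fourth
then give \eqref{eq:main}.

Finally, inserting \eqref{eq:ESO} in \eqref{eq:s} gives
$1/s\le1+\max_iv_i/(\lambda\gamma n)$, which is $\sigma\ge\theta$.
\end{proof}

\section{Arbitrary Samplings and Quadratic Problems}\label{sec:more}

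We keep the notation $\mu,\bH,L,C,\epsilon_k$ from the proof.

\subsection{Arbitrary sampling}

For any proper sampling, let $\sigma$ be the largest number such that
\begin{equation}\label{eq:sigma}
\sigma\,\E[\bH_{\Sam}]\preceq\mu\Diag(p)^2.
\end{equation}
It is positive, and it agrees with \eqref{eq:s} when $\Sam$ is uniform.

\begin{proposition}\label{prop:arb}
With this $\sigma$, inequalities \eqref{eq:main}, \eqref{eq:gain} and \eqref{eq:rec} hold
for every proper sampling.
\end{proposition}

\begin{proof}
Since $\bH_{ii}\ge\mu$, the diagonal of \eqref{eq:sigma} shows that $\sigma\le p_i$. As in
\cite{SDNA}, we damp coordinate $i$ in inverse proportion to $p_i$: replace $sh$ by the
vector $t$ with $t_i=\sigma h_i/p_i$. Then
\[
\E[C(t_{\Sam})]=\sum_ip_iC(t_ie_i)\ge\sigma\sum_iC(h_ie_i)=\sigma C(h),\qquad
t^\top\E[\bH_{\Sam}]\,t\le\sigma\mu\|h\|^2.
\]
So the two ends of \eqref{eq:key} compare as before, and the rest is unchanged.
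\end{proof}

\subsection{SDNA vs SDCA}

The next result explains why one argument can do the work of two: the two constants in the
original theorem coincide once $v$ is chosen optimally.

\begin{proposition}\label{prop:theta}
For every proper sampling, $\sigma$ is the maximum of $\theta$ over all $v\ge0$ satisfying
\eqref{eq:ESO}.
\end{proposition}

\begin{proof}
Let $\theta_i$ be the $i$th fraction in \eqref{eq:theta}. Dividing \eqref{eq:ESO} by
$\lambda n^2$ and adding $\mu\Diag(p)$ puts it in the equivalent form
\[\E[\bH_{\Sam}]\preceq\mu\Diag(p_1^2/\theta_1,\dots,p_n^2/\theta_n).\]
This implies \eqref{eq:sigma} with $\theta$ in place of $\sigma$, so $\theta\le\sigma$.
Conversely, $v_i=\lambda\gamma n(p_i/\sigma-1)\ge0$ makes every $\theta_i$ equal to
$\sigma$, and the display becomes \eqref{eq:sigma}.
\end{proof}

Thus the general rate for SDNA is the best of the rates $\theta$ stated for minibatch SDCA
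in \cite[Theorem 6]{SDNA}. It also follows that \eqref{eq:gain} could be deduced from
\cite[Lemma 5]{SDNA} by optimizing over $v$. That route keeps the longer of the two original
appendix proofs, which \eqref{eq:L} and \eqref{eq:key} replace.

\subsection{The quadratic case}

By Proposition~\ref{prop:theta}, the following contains \cite[Theorem 5]{SDNA}. We make
explicit the normalization of the quadratics that is used in the proof given there.

\begin{theorem}\label{thm:quad}
Suppose $\phi_i''\equiv1/\gamma$ for all $i$ and $\nabla^2g\equiv\bI$. For a proper
sampling, let $\sigma_1:=\lambda_{\min}\big(\E[(\bH_{\Sam})^{-1}]\,\bH\big)$. Then
\[
\E[P(w^k)-D(\alpha^k)]\le\frac{(1-\sigma_1)^k}{\sigma}\big(D(\alpha^*)-D(\alpha^0)\big).
\]
\end{theorem}

\begin{proof}
Now $C$ is linear, say $C(h)=\ve rh$, and the lower bound in \eqref{eq:L} is exact:
$D(\alpha^k+h)-D(\alpha^k)=\ve rh-\frac12h^\top\bH h$. Maximizing over $h$ supported on
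$S_k$, and over all $h$, gives
\[
D(\alpha^{k+1})-D(\alpha^k)=\tfrac12r^\top(\bH_{S_k})^{-1}r,\qquad
D(\alpha^*)-D(\alpha^k)=\tfrac12r^\top\bH^{-1}r.
\]
As $\E[(\bH_{\Sam})^{-1}]\succeq\sigma_1\bH^{-1}$, we have
$\epsilon_{k+1}\le(1-\sigma_1)\epsilon_k$. By \eqref{eq:rec}, the expected gap is at most
$\epsilon_k/\sigma$.
\end{proof}

\subsection{Example}

Inequality \eqref{eq:gain} can be an equality, for every minibatch size. Take $d=1$,
$a_i=1$, $\phi_i(t)=t^2/(2\gamma)$ and $g(w)=w^2/2$. Let $\Sam$ be uniform with
$|\Sam|=\tau$ always, and start from the all-ones vector $\mathbf 1$.

The matrix $\E[(\bA^\top\bA)_{\Sam}]$ has nonnegative entries and row sums $\tau^2/n$, so
$1/s=1+\tau/(\lambda\gamma n)$. Consequently
$\bH_{S_0}\mathbf 1=(\mu/s)\mathbf 1_{S_0}$. At $k=0$, the vector $r=-\bH\mathbf 1$ is a
nonzero multiple of $\mathbf 1$. The gap is
$\max_h\{\ve rh-\frac\mu2\|h\|^2\}=\|r\|^2/(2\mu)$, while the dual increase is
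$s\|r_{S_0}\|^2/(2\mu)=\sigma\|r\|^2/(2\mu)$.

\section{Minimization of a Composite Function}\label{sec:composite}

The composite theorem that we bypassed \cite[Theorem 3]{SDNA} is another instance of
\eqref{eq:key}. Let $F(x)=f(x)+\sum_i\psi_i(x_i)$, where each $\psi_i$ is proper, closed and
$\gamma_i$-strongly convex with $\gamma_i\ge0$. Assume that, for some positive definite
$\bG,\bM$ and all $x,h$,
\[
\tfrac12h^\top\bG h\le f(x+h)-f(x)-\ve{\nabla f(x)}h\le\tfrac12h^\top\bM h.
\]
Start from $x^0$ with $F(x^0)<\infty$ and set $x^{k+1}=x^k+h^k$, where $h^k$ minimizes
$\ve{\nabla f(x^k)}h+\frac12h^\top\bM h+\sum_i\psi_i(x_i^k+h_i)$ over $h$ supported on
$S_k$. Write $\Gamma:=\Diag(\gamma_1,\dots,\gamma_n)$.

\begin{theorem}
For a uniform sampling, let
$s:=\min\big\{1,\lambda_{\min}\big[(\frac n\tau\E[\bM_{\Sam}]+\Gamma)^{-1}
(\bG+\Gamma)\big]\big\}$. Then
\[
\E_k[F(x^{k+1})]-\min F\le\big(1-\tfrac{\tau s}n\big)\big(F(x^k)-\min F\big).
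\]
\end{theorem}

\begin{proof}
With $x=x^k$, the function
\[
C(h):=-\ve{\nabla f(x)}h+\sum_i\big[\psi_i(x_i)-\psi_i(x_i+h_i)\big]
+\tfrac12h^\top\Gamma h
\]
is separable, concave and zero at the origin. It satisfies
\[
C(h)-\tfrac12h^\top(\bM+\Gamma)h\le F(x)-F(x+h)\le C(h)-\tfrac12h^\top(\bG+\Gamma)h,
\]
and $h^k$ maximizes the left side over $h$ supported on $S_k$. Since
$s\,\E[(\bM+\Gamma)_{\Sam}]\preceq\frac\tau n(\bG+\Gamma)$, comparing $h^k$ with
$sh_{S_k}$ as in \eqref{eq:key} gives
\[
F(x)-\E_k[F(x^{k+1})]\ge\tfrac{\tau s}n\big(C(h)-\tfrac12h^\top(\bG+\Gamma)h\big)
\ge\tfrac{\tau s}n\big(F(x)-F(x+h)\big).
\]
Now maximize over $h$.
\end{proof}

\end{document}
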